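# Convergence of Target Surrounding in Three and More Dimensions Characterizes Balls among Smooth Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed protocol for surrounding a convex target reduces to a Laplacian differential inequality. The consensus dichotomy of this inequality shows, in any dimension, that on a uniformly strongly connected graph the agents become equidistant from the target and acquire their prescribed relative bearings. We ask whether the agents also come to rest. Consider $N\ge d\ge3$ agents and a convex body in $\mathbb R^d$ with $C^2$ boundary. We prove that all solutions with a positive limiting distance converge, for all prescribed rotations and all such graphs, if and only if the body is a ball. For at least four agents facing points of positive curvature, a formation is stable on all such graphs if and only if the rotated shape operators at these points commute. Where these operators have no common proper nonzero invariant subspace, suitably switched weights make the formation wander forever through any prescribed continuum of orientations, although the surrounding error tends to zero.

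**Keywords:** multi-agent systems, target surrounding, differential inequality, switching graph, convex body

## 1 Introduction

Several algorithms of multi-agent coordination can be studied by assigning a scalar $x_i$ to each agent so that

$$\dot x(t)\le -L(t)x(t),\tag{1}$$

where $L(t)$ is the Laplacian of the interaction graph. Proskurnikov and Cao (2017) showed that (1) is *consensus dichotomic* under uniform strong connectivity: its bounded solutions converge to consensus. This conclusion concerns the scalars, which are typically squared distances to a target. For constrained consensus and common fixed point algorithms, the agents' states are known to converge as well (Fullmer and Morse, 2018; Proskurnikov et al., 2020).

Another application of (1) is the target surrounding protocol of Lou and Hong (2015). For a convex target $\Omega\subset\mathbb R^d$, it reads

$$\dot\xi_i=\sum_{j=1}^N a_{ij}(t)\left(R_i^\top R_j\,\xi_j^p-\xi_i^p\right),\qquad i=1,\dots,N.\tag{2}$$

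Here $\xi_i^p$ is the vector from the nearest point of $\Omega$ to agent $i$, and the rotations $R_i\in SO(d)$ prescribe the relative bearings. Lou and Hong, and Proskurnikov and Cao, work in the plane and write rotations as complex numbers. The reduction to (1), however, is independent of the dimension. It gives equidistance and the desired bearings for every convex target in space. Other spatial controllers, such as that of Franchi et al. (2016), are designed to orbit a point, whereas every desired formation is an equilibrium of (2).

It is therefore natural to ask whether (2) inherits the dichotomy of (1), that is, whether the agents stop. In this paper, we show that for smooth targets and $N\ge d\ge3$ this is guaranteed only around a ball. Around any other smooth body, a suitable team can move forever at an almost constant distance, even on a graph that is complete at all times. For four or more agents facing points of positive curvature, we also determine exactly which formations are stable on all uniformly strongly connected graphs.

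The analysis leads to a linear consensus protocol with positive definite matrix gains. Up to a change of variables, this is the matrix-scaled consensus studied on undirected graphs by Trinh et al. (2022). Orthogonal projections appear as gains in the equation solver of Mou et al. (2015), which converges on switching digraphs without any commutation condition. Asymmetric matrix weights on the *arcs* can destroy stability (Tuna, 2016), and commutation is a classical *sufficient* condition for stability under switching (Narendra and Balakrishnan, 1994). We prove that, for four or more agents, commutation of symmetric positive definite gains is also *necessary*. To our knowledge, neither this fact nor its geometric consequences have been observed before.

Section 2 collects the notation. The main results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2 Preliminaries and notation

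The weights $a_{ij}(t)\ge0$, $i\ne j$, are always bounded and piecewise continuous, and $(L(t)x)_i=\sum_ja_{ij}(t)(x_i-x_j)$. The graph is *uniformly strongly connected* (USC) if there are $T,\delta>0$ such that, for every $t\ge0$, the arcs with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected graph.

We call a graph *positive* if its weights are piecewise constant with a positive dwell time and take finitely many values, all in $(0,1]$. Such a graph is complete at every instant. It is both USC and cut-balanced, so it satisfies both time-varying consensus dichotomy criteria of Proskurnikov and Cao (2017).

The *spread* of a tuple $z=(z_1,\dots,z_N)$ is $\sigma(z)=\max_i|z_i-z_1|$. We use two known results.

**Lemma 1.** *Let the graph be USC.*

1. (Proskurnikov and Cao, 2017) *Along any absolutely continuous solution of (1), $\max_ix_i$ does not increase. If the solution is bounded, all $x_i$ have a common limit.*
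2. (Moreau, 2004) *There are $C,\lambda>0$ such that every solution of $\dot x=-L(t)x$ satisfies $\sigma(x(t))\le Ce^{-\lambda(t-t_0)}\sigma(x(t_0))$ for $t\ge t_0\ge0$.*

For $g\ne0$, let $\Pi_g$ be the orthogonal projection onto $g^\perp$. A family of operators is *irreducible* if its only common invariant subspaces are zero and the whole space.

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and $C^2$ boundary. Let $P_\Omega$ be the projection onto $\Omega$ and $\xi^p=\xi-P_\Omega(\xi)$. The map $\xi\mapsto\xi^p$ is nonexpansive and is the gradient of $\frac12|\xi^p|^2$.

Let $\mathbf n(\omega)$ be the outer unit normal at $\omega\in\partial\Omega$. The *shape operator* $S(\omega)=D\mathbf n(\omega)$ is symmetric and positive semidefinite on $\mathbf n(\omega)^\perp$, and its eigenvalues are the principal curvatures (Schneider, 2014). A unit vector $n$ is a *regular normal* if $n=\mathbf n(\omega)$ at a point where $S(\omega)$ is positive definite. The points with normal $n$ form a convex set and $\mathbf n$ is injective near $\omega$, so $\omega=\omega(n)$ is unique. By the inverse function theorem, the regular normals form an open subset of $\mathbb S^{d-1}$, on which $\omega(\cdot)$ is $C^1$.

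Outside $\Omega$, write $\xi=\omega+r\mathbf n(\omega)$, so that $\xi^p=r\mathbf n(\omega)$. Differentiating both expressions shows that $\xi\mapsto\xi^p$ is $C^1$ there, and that its Jacobian $J(\xi)$ is given by

$$J\mathbf n=\mathbf n,\qquad J=rS(I+rS)^{-1}\ \text{ on }\mathbf n^\perp.\tag{3}$$

## 3 Dichotomy of the Surrounding Protocol

All proofs are postponed to Section 5. Put $g_i=R_i\xi_i^p$ and $x_i=\frac12|g_i|^2$. Along (2),

$$\dot x_i=g_i^\top\sum_ja_{ij}(g_j-g_i)=\sum_ja_{ij}(x_j-x_i)-\frac12\sum_ja_{ij}|g_j-g_i|^2.\tag{4}$$

Thus $x$ solves (1), and the planar argument of Proskurnikov and Cao (2017) carries over.

**Proposition 1.** *On a USC graph, every solution of (2) is bounded, the distances $|\xi_i^p(t)|$ have a common limit $d_*\ge0$, and $g_i(t)-g_j(t)\to0$ for all $i,j$.*

A *formation* is a configuration with $g_1=\dots=g_N\ne0$. It is an equilibrium of (2) for every graph. By Proposition 1, a solution with $d_*>0$ approaches the set of formations. Our first result says when it must approach a single one.

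**Theorem 1.** *Let $N\ge d\ge3$. The following are equivalent.*

1. *$\Omega$ is a ball.*
2. *For all rotations $R_i$ and every USC graph, every formation is Lyapunov stable.*
3. *For all rotations $R_i$ and every USC graph, every solution with $d_*>0$ converges.*

*If $\Omega$ is not a ball, statement 2 fails on a periodic positive graph and statement 3 fails on a positive graph. The equivalence of statements 1 and 2 holds for all $N\ge3$ and $d\ge3$.*

To examine individual formations, call $g\ne0$ *regular* if all vectors $n_i=R_i^\top g/|g|$ are regular normals. There is then exactly one formation $X(g)$ with $g_1=\dots=g_N=g$, namely $X_i(g)=\omega(n_i)+R_i^\top g$. Define

$$S_i(g)=R_iS(\omega(n_i))R_i^\top\ \text{ on }g^\perp,\qquad H_i(g)=R_iJ(X_i(g))R_i^\top\ \text{ on }\mathbb R^d.$$

The *rotated shape operators* $S_i(g)$ depend only on $g/|g|$. By (3), $H_i(g)$ is symmetric, is continuous in $g$, and fixes $g$. On $g^\perp$, it has the same eigenspaces as $S_i(g)$ and its eigenvalues lie in $(0,1)$. Near $X(g)$, the protocol becomes

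$$\dot g_i=H_i(g_i)\sum_ja_{ij}(t)(g_j-g_i).\tag{5}$$

**Theorem 2.** *Let $g$ be regular.*

1. *If $S_1(g),\dots,S_N(g)$ commute pairwise, or if $N=2$, then $X(g)$ is Lyapunov stable on every USC graph. Moreover, for each such graph, every solution that enters a sufficiently small neighborhood of $X(g)$ converges exponentially to a formation.*
2. *If $N\ge4$ and two of these operators do not commute, then $X(g)$ is unstable on some periodic positive graph.*

The instability can be used to move the whole formation.

**Theorem 3.** *Let $d\ge3$ and $N\ge4$. Let $\mathcal N\subset\mathbb S^{d-1}$ be a nonempty compact connected set of regular vectors, and suppose that $S_1(\nu),\dots,S_N(\nu)$ is irreducible for every $\nu\in\mathcal N$. Given $\nu_0\in\mathcal N$ and $r>\varepsilon>0$, there are a positive graph and a solution of (2), starting within $\varepsilon$ of $X(r\nu_0)$, such that*

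$$r-\varepsilon\le d_*\le r,\qquad |g_i(t)-g_j(t)|=O(1/t),$$

*and the set of limit points of the solution is exactly $\{X(d_*\nu):\nu\in\mathcal N\}$.*

The graph in Theorem 3 is constructed together with the solution and need not be periodic.

These results rest on the linearization of (5),

$$\dot z_i=H_i\sum_ja_{ij}(t)(z_j-z_i),\qquad z_i\in\mathbb R^d.\tag{6}$$

**Theorem 4.** *Let $H_1,\dots,H_N$ be arbitrary symmetric positive definite matrices.*

1. *If they commute pairwise, or if $N=2$, then for every USC graph there are $C,\lambda>0$ such that $\sigma(z(t))\le Ce^{-\lambda(t-t_0)}\sigma(z(t_0))$ for all solutions of (6) and all $t\ge t_0\ge0$.*
2. *If $N\ge4$ and two of them do not commute, then (6) has an exponentially growing solution on some periodic positive graph.*

Theorem 4 is reminiscent of the fact that M-projections of a Banach space commute (Cunningham, 1967), although the proof does not use that fact.

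## 4 Examples and Applications

### 4.1 Cases in which the agents stop

**Corollary 1.** *Suppose that all principal curvatures of $\partial\Omega$ are everywhere positive and the graph is USC. Every solution with $d_*>0$ converges in each of the following cases:*

1. *$d=2$ or $N=2$;*
2. *the bodies $R_i\Omega$ are translates of each other;*
3. *$\pi^\top L(t)\equiv0$ for a constant probability vector $\pi$, as holds for static and for weight-balanced graphs.*

*Proof.* By Proposition 1, the solution is bounded and each of its limit points is a formation $X(g)$. If $d=2$, the operators $S_i(g)$ act on a line. In case 2, they coincide. Cases 1 and 2 therefore follow from Theorem 2.

In case 3, the vector $\eta=\sum_i\pi_iR_i\xi_i$ is constant. At a limit point, $\eta=g+\sum_i\pi_iR_i\omega(n_i)$. The last sum maximizes $y\mapsto g^\top y$ over the convex set $\bar\Omega=\sum_i\pi_iR_i\Omega$. Hence $g=\eta-P_{\bar\Omega}(\eta)$, and the limit point is unique. ∎

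Thus three agents in three dimensions form the smallest setting in which Theorem 1 holds.

### 4.2 Four agents around a spheroid

Let $\Omega\subset\mathbb R^3$ be an ellipsoid of revolution with axis $e_3$, different from a ball but possibly very close to one. Put $b_i=R_ie_3$. Unless $g$ is parallel to $b_i$, the operator $S_i(g)$ has two distinct eigenvalues, and the meridian direction $\Pi_gb_i$ is an eigenvector. If the operators $S_i(g)$ have a common invariant line, all $b_i$ must therefore lie in the union of two perpendicular planes through the origin.

Take $N=4$ and $b_i$ parallel to $(1,i,i^2)$. No three of these vectors are coplanar. The plane spanned by $b_i,b_j$ has normal $(ij,-i-j,1)$, and any two such normals have a positive inner product. The family $S_i(g)$ is thus irreducible for every $g\ne0$. The same holds for almost every choice of four rotations, since the exceptional axes satisfy a nontrivial polynomial equation.

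Theorem 3 now applies with $\mathcal N=\mathbb S^2$. There is a positive graph on which the bearing errors tend to zero and the distances tend to some $d_*>0$, while *each agent's trajectory accumulates at every point of the surface* $\{\xi:|\xi^p|=d_*\}$.

## 5 Proofs of the Main Results

### 5.1 Proof of Proposition 1

Boundedness and the existence of $d_*$ follow from (4) and Lemma 1. Let $T,\delta$ be the USC constants. Integrating (4) gives

$$\int_t^{t+T}a_{ij}|g_j-g_i|^2\to0.$$

By the Cauchy–Schwarz inequality, $\int_t^{t+T}|\dot\xi_i|\to0$, so each $g_i$ varies by $o(1)$ on $[t,t+T]$. Consequently $|g_i(t)-g_j(t)|=o(1)$ on every arc with $\int_t^{t+T}a_{ij}\ge\delta$. These arcs connect all agents. ∎

### 5.2 Operations realized by switching

Fix symmetric positive definite matrices $H_1,\dots,H_N$ with $N\ge3$, and write $E_i(t)=e^{-tH_i}$. If $a_{ij}=1$ is the only nonzero weight during a time $t$, then (6) performs the *relaxation*

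$$z_i\leftarrow z_j+E_i(t)(z_i-z_j).$$

Let $\mathcal T$ be the closure of the semigroup generated by these linear operators. Letting $t\to\infty$ shows that $\mathcal T$ contains the *copying* operations $z_i\leftarrow z_j$.

A *positive schedule* is a choice of weights in $(0,1]$ on a finite interval of positive length, piecewise constant with finitely many switchings. Every element of $\mathcal T$ is a limit of transition operators of positive schedules: approximate it by a product of relaxations, and replace the zero weights by small positive ones.

Let $\mathcal M$ be the multiplicative semigroup generated by $I$ and the following matrices, where $t,\tau>0$:

- (a) $E_i(t)$ and $I-E_i(t)$;
- (b) $I-(I-E_j(\tau))E_i(t)$, where $i\ne j$;
- (c) if $N\ge4$, the matrices $I-Y$, where $Y$ is a finite product of matrices of type (a) involving at most two different agents.

Write $[v,w]$ for the configuration $z_1=v$, $z_2=\dots=z_N=w$.

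**Lemma 2.** *For $M\in\mathcal M$ and $k\ne l$, the operator $z\mapsto[z_k,\,z_k+M(z_l-z_k)]$ belongs to $\mathcal T$.*

*Proof.* Say that a team of at least three agents *stores* the ordered pair $(v,w)$ if it is split into two nonempty groups holding $v$ and $w$. Copying can transfer an agent to the other group, provided it is not alone in its own group. Every splitting can be reached from every other one. Indeed, shrink the first group to a singleton, use the moves $\{i\}\to\{i,j\}\to\{j\}$, and enlarge it again.

By copying, we first store $(v,w)=(z_k,z_l)$. Put $u=w-v$. It suffices to show that, for each generator $M$, one agent can obtain $v+Mu$ while another retains $v$. The remaining agents then copy one of these values.

For type (a), let agent $i$ relax from $w$ towards $v$, or from $v$ towards $w$ while a third agent retains $v$. The results are $v+E_i(t)u$ and $v+(I-E_i(t))u$.

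For type (b), place $j$ at $w$, and place $i$ and a third agent at $v$. Relaxing $i$ towards $j$ gives $z_i=w-E_i(t)u$. Relaxing $j$ towards $i$ then gives $z_j=w-(I-E_j(\tau))E_i(t)u$, as required.

For type (c), choose three agents including those involved in $Y$, and let a fourth retain $v$. The three agents store the reversed pair $(w,v)$. By the case of type (a), they can transform it into $(w,w-Yu)$. Finally, $w-Yu=v+(I-Y)u$. ∎

Call the family $(H_i)$ *expansive* if $\mathcal M$ contains a matrix of spectral radius greater than one. Such a matrix is a finite expression depending continuously on the $H_i$, so expansiveness is an open property.

**Lemma 3.** *If $(H_i)$ is expansive, then the monodromy operator of (6) has spectral radius greater than one for some periodic positive graph.*

*Proof.* Take $M\in\mathcal M$ of spectral radius greater than one. The operator of Lemma 2 with $k=1$, $l=2$ maps $[0,u]$ to $[0,Mu]$, so its spectral radius also exceeds one. The same is true for a sufficiently close transition operator of a positive schedule. Repeat that schedule periodically. ∎

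**Lemma 4.** *If $N\ge4$ and two of the $H_i$ do not commute, then $(H_i)$ is expansive.*

*Proof.* Let these matrices be $H_1,H_2$. They have eigenprojections $P$ and $Q$, respectively, that do not commute. Then $PQ(I-P)\ne0$, since otherwise $PQ=PQP$ would be symmetric. With $\|\cdot\|_F$ denoting the Frobenius norm,

$$\operatorname{tr}\big(PQ(I-P)(I-Q)\big)=-\operatorname{tr}\big(PQ(I-P)Q\big)=-\|PQ(I-P)\|_F^2<0.$$

Expand $I-P$ and $I-Q$ into eigenprojections. This gives eigenprojections $P'$ of $H_1$ and $Q'$ of $H_2$ such that $\operatorname{tr}(PQP'Q')<0$.

If $\lambda$ is an eigenvalue of $H_i$ and $E=E_i(\lambda^{-1}\ln2)$, then $(4E(I-E))^k$ converges to the corresponding eigenprojection as $k\to\infty$. Hence there are products $Y_k$ of matrices of type (a), involving only agents 1 and 2, such that $256^kY_k\to PQP'Q'$.

For large $k$ we have $\operatorname{tr}Y_k<0$. The matrix $I-Y_k\in\mathcal M$ then has trace greater than $d$, and so has spectral radius greater than one. ∎

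Three agents suffice if their eigenvectors are suitably placed.

**Lemma 5.** *Suppose that $H_1,H_2,H_3$ have a common invariant plane, on which $H_3=\operatorname{diag}(h,h')$ in an orthonormal basis, with $0<h<h'$. Put $\beta=\arctan(h'/h)-\pi/4$. Suppose that, on this plane, $H_1$ and $H_2$ are obtained by rotating the eigenvectors of $H_3$ through $\pi/4$ and $\pi/4+\beta/2$, respectively. Then $(H_i)$ is expansive.*

*Proof.* Restrict all matrices to the plane. Let $\mathcal C$ be the closed semigroup generated by the matrices $I-(I-E_3(\tau))E_i(t)$, $i=1,2$. By continuity of the spectral radius, it suffices to find an element of $\mathcal C$ with spectral radius greater than one.

Let $p_1,p_2$ be the unit vectors with polar angles $\pi/4$ and $\pi/4+\beta/2$. Then $e^{th}E_i(t)\to p_ip_i^\top$ as $t\to\infty$.

If $\mathcal C$ contains matrices $I-\varepsilon_k(Y+o(1))$ with $\varepsilon_k\downarrow0$, then taking powers shows that it contains $e^{-\theta Y}$ for all $\theta>0$. This applies to $Y=H_3p_1p_1^\top$, by letting $t\to\infty$ and $\tau\to0$. It also applies to $Y=p_2p_2^\top$, by letting $t,\tau\to\infty$. As $\theta\to\infty$, we obtain the following elements of $\mathcal C$:

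$$A=I-\frac{H_3p_1p_1^\top}{p_1^\top H_3p_1},\qquad B=I-p_2p_2^\top.$$

The angle between $p_1$ and $H_3p_1$ is $\beta\in(0,\pi/4)$, and $p_2$ bisects it. Since $AB$ has rank at most one, it has the eigenvalue

$$\operatorname{tr}(AB)=\frac{(p_2^\top H_3p_1)(p_1^\top p_2)}{p_1^\top H_3p_1}=\frac{\cos^2(\beta/2)}{\cos\beta}>1.\qquad∎$$

### 5.3 Proofs of Theorems 4 and 2

Commuting matrices $H_i$ have a common orthonormal eigenbasis. In this basis, each coordinate of (6) is a scalar Laplacian flow with weights $h_ia_{ij}(t)$, where $h_i>0$ is an eigenvalue of $H_i$. These weights are USC, so Lemma 1 applies.

If $N=2$, the difference $u=z_1-z_2$ obeys $\dot u=-(a_{12}H_1+a_{21}H_2)u$. Hence $\frac{d}{dt}|u|^2\le-c(a_{12}+a_{21})|u|^2$ for some $c>0$. This proves the first part of Theorem 4. Its second part follows from Lemmas 3 and 4. ∎

The next lemma compares (5) with (6). We write $\mathbf g=(g_1,\dots,g_N)$.

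**Lemma 6.** *Fix $T>0$ and a bound $\bar a$ on the weights. There is $C=C(N,\bar a,T)$ such that every solution of (2) satisfies*

$$|g_i(t)-g_1(t_0)|\le Cs\quad\text{on }[t_0,t_0+T],\qquad s=\sigma(\mathbf g(t_0)).$$

*For every regular $g$ and $\varepsilon>0$, there is also a neighborhood $\mathcal U$ of $g$, independent of $t_0$ and of the weights, with the following property. If all $g_i(t_0)\in\mathcal U$, and $z$ solves (6) with $H_i=H_i(g)$ and $z(t_0)=\mathbf g(t_0)$, then $|g_i(t)-z_i(t)|\le\varepsilon s$ on $[t_0,t_0+T]$.*

*Proof.* Nonexpansiveness gives $|\dot g_i|\le|\dot\xi_i|\le2N\bar a\,\sigma(\mathbf g)$, and Gronwall's inequality yields the first estimate. For small $\mathcal U$, the vectors $g_i(t)$ therefore stay close to $g$, where (5) holds. The difference $\mathbf g-z$ solves (6) with zero initial value and the additional input

$$\big(H_i(g_i(t))-H_i(g)\big)\sum_ja_{ij}(g_j-g_i).$$

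This input is $o(1)\,s$ as $\mathcal U$ shrinks. A second application of Gronwall's inequality finishes the proof. ∎

Under the assumptions of the first part of Theorem 2, Theorem 4 gives $T$ such that (6) reduces the spread at least fourfold on every interval of length $T$. Apply Lemma 6 with $\varepsilon=1/8$. Whenever all $g_i$ start in $\mathcal U$, the spread in (5) is at least halved in time $T$.

Suppose that $|g_i(t_0)-g|\le\eta$ for all $i$, with $\eta$ small. Summing the geometric series of displacements shows, by induction, that the $g_i$ stay within $(1+4C)\eta$ of $g$, and hence in $\mathcal U$. They converge exponentially to a common limit. Since $\xi_i=X_i(g_i)$ and $X_i$ is $C^1$, the first part follows.

For the second part, take the periodic graph given by Lemmas 3 and 4. The period map of (2) is $C^1$ near its fixed point $X(g)$, and its derivative there is similar to the monodromy operator of (6). It has an eigenvalue outside the unit circle, so $X(g)$ is unstable. ∎

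### 5.4 Proof of Theorem 3

Let $N\ge3$ and $d\ge3$. Call a regular vector $g$ *steerable* if $(H_i(g))$ is expansive and $(S_i(g))$ is irreducible. Irreducible symmetric operators on a space of dimension at least two cannot all commute. By Lemma 4, the set $r\mathcal N$ in Theorem 3 therefore consists of steerable vectors. It suffices to prove the following statement, which we will also need for $N=3$.

**Proposition 2.** *Let $N\ge3$, $d\ge3$ and $r>0$. Let $\mathcal N\subset\mathbb S^{d-1}$ be nonempty, compact and connected. If every vector in $r\mathcal N$ is steerable, the conclusion of Theorem 3 holds for this $r$.*

We first show that the linearized team can move forward and finish with a prescribed spread.

**Lemma 7.** *Let $g$ be steerable and $H_i=H_i(g)$. Suppose that $z_1=0$ and $\Pi_gz_l\ne0$ for some $l$. For every unit vector $e\perp g$ and every $q>0$, some element of $\mathcal T$ maps $z$ to a configuration $z'$ with*

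$$e^\top z'_1>1,\qquad\sigma(z')=q,\qquad\max_i|\Pi_g(z_i'-z_1')|>q/2.$$

*Proof.* Put $n=g/|g|$ and $u=z_l$. Every $M\in\mathcal M$ preserves $g^\perp$ and multiplies $n$ by a number in $[0,1]$. By expansiveness, $\mathcal M$ is unbounded on $g^\perp$.

We claim that $e^\top Mu=e^\top M\Pi_gu$ is unbounded over $M\in\mathcal M$. Otherwise, the numbers

$$(M_1^\top e)^\top M(M_2\Pi_gu),\qquad M,M_1,M_2\in\mathcal M,$$

would be bounded. The span of the vectors $M_1^\top e$ is nonzero and invariant under all $E_i(t)$, so it equals $g^\perp$ by irreducibility. The same holds for the vectors $M_2\Pi_gu$. Thus $\mathcal M$ would be bounded on $g^\perp$, a contradiction.

Choose $M$ with $|e^\top Mu|>1+q+2|u|$. By Lemma 2, we can reach both $[0,Mu]$ and $[u,u-Mu]$, and then interchange the two values. According to the sign of $e^\top Mu$, one of these choices gives a configuration $[v,v+u']$ with $e^\top v>1$ and $u'=\pm Mu$. In particular,

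$$|u'|>q,\qquad|\Pi_gu'|\ge2|u|\ge2|n^\top u'|.$$

Now pass to $[v,v+E_1(t)u']$, choosing $t$ so that $|E_1(t)u'|=q$. The eigenvalue of $H_1$ along $n$ is its largest one, so the component along $n$ decays at least as fast as the component in $g^\perp$. Hence $|\Pi_gE_1(t)u'|\ge2q/\sqrt5>q/2$. ∎

Call $\mathbf g$ *tangential* if $g_1\ne0$ and $\max_i|\Pi_{g_1}(g_i-g_1)|\ge\sigma(\mathbf g)/2>0$.

**Lemma 8.** *Let $\mathcal K$ be a compact set of steerable vectors. There are a neighborhood $\mathcal U$ of $\mathcal K$, constants $\bar s,C>0$, and a finite list of positive schedules with the following property.*

*Let $\mathbf g$ be tangential, with $g_1\in\mathcal U$ and $s=\sigma(\mathbf g)\le\bar s$. Let $e\perp g_1$ be a unit vector and $q\in\{1/3,3\}$. Then, under one of these schedules, (2) takes $\mathbf g$ to a tangential configuration $\mathbf g'$ with*

$$e^\top(g_1'-g_1)\ge s,\qquad qs/2\le\sigma(\mathbf g')\le2qs.\tag{7}$$

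*During the schedule, all $g_i(t)$ stay within $Cs$ of the initial vector $g_1$.*

*Proof.* Consider the compact set of data $(g,z,e,q)$ satisfying

$$g\in\mathcal K,\quad z_1=0,\quad\sigma(z)=1,\quad\max_i|\Pi_gz_i|\ge\tfrac12,\quad|e|=1,\quad e\perp g,\quad q\in\{\tfrac13,3\}.$$

For each datum, approximate the operator of Lemma 7 by a positive schedule whose output $z'$ satisfies

$$e^\top z_1'>1,\qquad q/2<\sigma(z')<2q,\qquad\max_i|\Pi_g(z_i'-z_1')|>\sigma(z')/2.$$

Apply this schedule to the nonlinear system, and put $\zeta_i=(g_i-g_1)/s$. By Lemma 6, $(g_i'-g_1)/s\to z_i'$ as $(g_1,\zeta,s)\to(g,z,0)$. The inequalities above are strict, so the same schedule works for all nearby data and all small $s$.

Choose finitely many such neighborhoods covering the compact set. They also cover all admissible data with $g_1$ sufficiently close to $\mathcal K$, since any sequence of such data with $\operatorname{dist}(g_1,\mathcal K)\to0$ has a limit point in that set. The last assertion follows from Lemma 6. ∎

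*Proof of Proposition 2.* We concatenate schedules from Lemma 8 for $\mathcal K=r\mathcal N$. As in stochastic approximation (Robbins and Monro, 1951), the step sizes will be square summable but not summable.

Choose $0<\eta<\min\{\varepsilon,r/2,1/4\}$ so small that $g\in\mathcal U$ whenever

$$r-\eta\le|g|\le r,\qquad\operatorname{dist}(g/|g|,\mathcal N)\le3\eta.\tag{8}$$

Any two points of the connected set $\mathcal N$ are joined by arbitrarily fine finite chains in $\mathcal N$. Using increasingly fine nets, choose waypoints $\nu_1,\nu_2,\ldots\in\mathcal N$ whose set of limit points is $\mathcal N$, with $|\nu_j-\nu_{j-1}|\le\eta$ for $j\ge1$ and $|\nu_j-\nu_{j-1}|\to0$.

Number the steps by $k=k_0,k_0+1,\dots$, where $k_0$ is large. Initially, let $g_1=r\nu_0$, and let $g_2=\dots=g_N$ be a vector of length $r$ at distance $1/k_0$ from $g_1$. For large $k_0$, this configuration is tangential and the agents are within $\varepsilon$ of $X(r\nu_0)$.

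Denote by $s_k$ and $n_k$ the spread and the direction $g_1/|g_1|$ at the start of step $k$. The following three estimates hold as long as Lemma 8 applies, with constants independent of $k_0$. They show inductively that it applies at every step.

*The spread.* Choose $q=3$ if $ks_k\le1$, and $q=1/3$ otherwise. By (7), the ratio $s_{k+1}/s_k$ lies in $[3/2,6]$ or $[1/6,2/3]$, respectively. For $k_0\ge2$, induction gives

$$\frac1{6k}\le s_k\le\frac{12}{k}.\tag{9}$$

Thus $\sum_ks_k^2=O(1/k_0)$, and $s_k\le\bar s$ if $k_0$ is large.

*The distance.* By (4), $\max_ix_i$ does not increase, and $\min_ix_i$ decreases by at most $C_1s_k^2$ during step $k$. For large $k_0$, all $|g_i|$ therefore remain in $[r-\eta,r]$.

*The direction.* Given the current waypoint $\nu$, take $e=\Pi_{n_k}\nu/|\Pi_{n_k}\nu|$. If the denominator vanishes, take any unit vector $e\perp n_k$. The gradient of $g\mapsto\nu^\top g/|g|$ is $\Pi_g\nu/|g|$, so (7) and Taylor's formula give

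$$\nu^\top n_{k+1}\ge\nu^\top n_k+\frac{s_k}{r}|\Pi_{n_k}\nu|-C_2s_k^2.$$

When $|n_k-\nu|\le1$, we have $|\Pi_{n_k}\nu|\ge|n_k-\nu|/2$, and hence

$$|n_{k+1}-\nu|^2\le|n_k-\nu|^2-\frac{s_k}{r}|n_k-\nu|+2C_2s_k^2.\tag{10}$$

Stage $j\ge1$ uses the waypoint $\nu_j$. It ends after the first step that leaves the direction within $\eta/j$ of $\nu_j$. Each stage starts with $|n_k-\nu_j|\le2\eta$. If $k_0$ is so large that $2C_2\sum_{k\ge k_0}(12/k)^2\le5\eta^2$, then (10) gives $|n_k-\nu_j|\le3\eta$ throughout the stage. Thus (8) is preserved and the construction continues indefinitely.

Every stage ends. Otherwise, summing (10) would contradict $\sum_ks_k=\infty$. Moreover, the maximum of $|n_k-\nu_j|$ over stage $j$ tends to zero as $j\to\infty$, because both its initial value and the tail of $\sum_ks_k^2$ do. The set of limit points of $(n_k)$ is therefore $\mathcal N$.

Only finitely many schedules are used, so their concatenation is a positive graph on $[0,\infty)$. Their durations are bounded, and (9) gives $\sigma(\mathbf g(t))=O(1/t)$. By Proposition 1, the distances converge to some $d_*\in[r-\eta,r]$. The displacement within a step tends to zero, so the limit points of the solution are exactly $X(d_*\nu)$, $\nu\in\mathcal N$. ∎

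### 5.5 Proof of Theorem 1

For a ball, every $g\ne0$ is regular and every $S_i(g)$ is a multiple of the identity. Theorem 2 gives statement 2. By Proposition 1, a solution with $d_*>0$ has a formation as a limit point, so Theorem 2 also gives statement 3.

Suppose now that $\Omega$ is not a ball.

*Step 1: some regular normal has a nonscalar shape operator.* This is a version of the classical theorem on umbilical surfaces. We include the argument because the boundary is only $C^2$.

Regular normals exist: take the normal at a boundary point farthest from a fixed interior point. Let $W$ be a connected component of the set of regular normals, and suppose that $S(\omega(n))=\varrho(n)^{-1}I$ on $W$. In smooth local coordinates on the sphere, $\partial_a\omega=\varrho\,\partial_an$. Equality of mixed distributional derivatives gives

$$(\partial_b\varrho)\,\partial_an=(\partial_a\varrho)\,\partial_bn.$$

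The vectors $\partial_an$ form a smooth frame with $d-1\ge2$ elements, so all derivatives of $\varrho$ vanish. Thus $\omega(n)=c+\varrho n$ on $W$, with $c$ and $\varrho$ constant. By continuity of $\mathbf n$ and $S$, every limit point of $W$ is a regular normal. Hence $W$ is both open and closed, so $W=\mathbb S^{d-1}$ and $\Omega$ is a ball, a contradiction.

*Step 2: an unstable formation.* Fix a normal $n$ given by Step 1, fix $r>0$, and put $g=rn$. We use rotations that fix $n$, so $g$ is regular. On $n^\perp$, write

$$H=J(\omega(n)+rn)=\operatorname{diag}(h_1,\dots,h_{d-1})$$

in an orthonormal basis $e_1,\dots,e_{d-1}$, numbered so that $h_1<h_2$.

Take $R_3=I$. Let $R_1,R_2$ rotate the plane of $e_1,e_2$ through the two angles in Lemma 5. If the remaining rotations also fix $n$, the family $(H_i(g))$ is expansive. Lemma 3 and the last paragraph of Section 5.3 show that $X(g)$ is unstable on a periodic positive graph. This step needs only $N\ge3$.

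*Step 3: a nonconvergent solution.* Join two indices $a,b\in\{1,\dots,d-1\}$ if $h_a\ne h_b$. The resulting graph is connected. Choose a spanning tree containing the edge $\{1,2\}$. To each of its other $d-3$ edges $\{a,b\}$, assign a further agent whose rotation turns the plane of $e_a,e_b$ through $\pi/4$. This uses $d$ agents in total. Set $R_i=I$ for any remaining agents.

For each tree edge $\{a,b\}$, the difference $D=H_i(g)-H$ associated with its rotation through $\pi/4$ vanishes on the orthogonal complement of that plane. On the plane, it equals

$$\frac{h_a-h_b}{2}\begin{pmatrix}-1&1\\1&1\end{pmatrix}.$$

Consequently $D^2(H-h_bI)$ and $D^2(H-h_aI)$ are nonzero multiples of $e_ae_a^\top$ and $e_be_b^\top$. Multiplying $D$ on its two sides by these projections gives nonzero multiples of $e_ae_b^\top$ and $e_be_a^\top$. Since the tree is connected, the matrices $H_i(g)$ generate the full matrix algebra on $n^\perp$. The family $(S_i(g))$ is therefore irreducible, and $g$ is steerable.

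The steerable vectors form an open set. Indeed, regularity and expansiveness are open properties. So is irreducibility, because a limit of common invariant subspaces of a fixed dimension is again a common invariant subspace.

Apply Proposition 2 to a small closed spherical cap $\mathcal N$ around $n$. It gives a positive graph and a solution with $d_*>0$ that has more than one limit point. Thus statement 3 fails. ∎

**Remark.** In the formation of Step 2, all agents occupy the same point. This is inessential. Regularity, expansiveness and irreducibility persist under small changes of the rotations, and such changes can make the positions distinct.

## 6 Conclusions

The Laplacian inequality controls the distances and relative bearings in the surrounding protocol in every dimension, but it does not determine whether the agents stop. That depends on the curvature of the target. For $N\ge d\ge3$, balls are the only $C^2$ convex bodies around which every solution with a positive limiting distance converges, for all rotations and all USC graphs. For $N\ge4$, commutation of the rotated shape operators is the exact condition for a regular formation to be stable on all USC graphs.

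We have not treated nonsmooth targets, convergence for $3\le N<d$, or the exact stability criterion for an individual formation of three agents. It also remains open whether a nonconvergent solution can occur on a periodic graph.
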